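\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assm}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\nxt}{next}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\weak}{\hat\theta_{\mathrm{weak}}}
\newcommand{\strong}{\hat\theta_{\mathrm{strong}}}

\title{The Implicit Bias of Gradient Descent on ReLU Networks\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study full-batch gradient descent with a constant step size on the logistic or exponential loss, for a two-layer ReLU network with eight hidden units and both layers trained. We construct one dataset on which the limit of training cannot be computed. For every step size there is a sequence of initializations from which the training error is always zero, the loss tends to zero, and the weights converge in direction to one of two explicit KKT points of the max-margin problem. Deciding which of the two is the halting problem. The two limits use disjoint features, and the ratio of their margins can be made as large as we wish. Hence no algorithm predicts the limiting classifier or its margin, the time needed to approach it has no computable bound, and no variational principle built from norms, entropies and similar functions describes it. The computation is carried out by ReLU units that never stop switching, and it is driven by the decay of the loss.
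\end{abstract}

\section{Introduction}

A model with many parameters can usually fit its training set in many ways, and the optimization algorithm decides which fit we get. For linear classifiers this choice is well understood. \citet{soudry} proved that gradient descent on the logistic loss converges in direction to the hard margin SVM, from every initialization and with every small enough step size. The convergence is slow, but we need not wait for it: a quadratic program tells us the outcome of infinitely many iterations.

That paper proposed finding a similar description for multi-layer networks. It obtained one when a single layer is trained and the ReLU units eventually stop switching. It also anticipated that nonlinear networks would need further principles to choose among their max-margin solutions. Later work supplied a necessary condition: for homogeneous networks, limit directions are Karush--Kuhn--Tucker (KKT) points of the max-margin problem in parameter space \citep{lyu,ji,schechtman}. This problem is non-convex, and its KKT points can have very different margins and predictions \citep{vss}. To know what a network learns, we need to know which KKT point is selected.

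We show that no general rule for this selection exists, even if the rule may inspect the initialization and the step size and may use unlimited computation. The obstruction appears in a standard two-layer ReLU network of width eight, trained by plain gradient descent. It does not come from large steps or from a failure to converge. In our examples the step size is arbitrary, the data are fitted from the first iteration, the loss vanishes, and the limit direction exists and is a KKT point. Its identity is nevertheless undecidable.

The proof turns on the switching that \citet{soudry} excluded by assumption. A unit with very small incoming weights can jump between activation patterns forever, by amounts proportional to the loss. These jumps vanish in the limit, but they can run a computer program. If the program halts, the unit starts to grow and eventually takes over the classifier.

\section{Main Results}

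Given examples $(x^{(i)},y^{(i)})\in\R^d\times\{-1,1\}$, $i=1,\dots,N$, consider the network and the empirical loss
\[
f(x;\theta)=\sum_{j=1}^{8}a_j\,[w_j^\top x]_+,\qquad
\mathcal L(\theta)=\frac1N\sum_{i=1}^N\ell\big(y^{(i)}f(x^{(i)};\theta)\big),
\]
where $[z]_+=\max(z,0)$ and $\theta=(w_j,a_j)_{j=1}^8$. All weights are trained by gradient descent (GD) with a fixed step size $\eta>0$:
\begin{equation}\label{eq:gd}
\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t)).
\end{equation}

\begin{assm}\label{assm}
The loss is $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=e^{-z}$. Gradients are computed by the chain rule, with any fixed number in $[0,1]$ as the derivative of the ReLU at zero.
\end{assm}

We write $q=-\ell'$ and set $\sign(0)=0$.

\paragraph{The datasets.}
Write an input as $x=(x_1,x_2,\bar x)$ with $\bar x\in V=\R^{m+2}$. Denote the standard basis of $V$ by $u,u',e_0,\dots,e_{m-1}$, so that $x_3=u^\top\bar x$ and $x_4=u'^\top\bar x$. Let $W$ be the span of the $e_i$. Let $J$ be the orthogonal involution of $V$ that exchanges $u$ and $u'$, negates $e_0$, and fixes the other $e_i$.

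A dataset is specified by a finite list of rational vectors $\xi\in u+W$ with positive rational weights $c_\xi$, such that
\begin{equation}\label{eq:mean}
\sum_\xi c_\xi\,\xi=Mu,\qquad\text{where } M=\sum_\xi c_\xi .
\end{equation}
Each $\xi$ contributes eight examples, with independent signs and with multiplicity proportional to $c_\xi$:
\begin{equation}\label{eq:data}
(\pm\gamma,\,0,\,\pm\xi)\ \text{ with label }+1,\qquad
(0,\,\pm\gamma,\,\pm J\xi)\ \text{ with label }-1 .
\end{equation}
Here $0<\gamma\le1/2$. This is an XOR problem with two redundant pairs of features. The \emph{weak} classifier $|x_1|-|x_2|$ has margin $\gamma$ on every example, and the \emph{strong} classifier $|x_3|-|x_4|$ has margin $1$.

\paragraph{The initializations.}
For $b\ge0$, $a\in\R$ and $w\in V$, let $\theta(b,a,w)$ be the network with the following eight units:
\[
\begin{array}{l|cccc}
\text{incoming weights}&(\pm b,0,0)&(0,\pm b,0)&(0,0,\pm w)&(0,0,\pm Jw)\\ \hline
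\text{outgoing weight}&b&-b&a&-a
\end{array}
\]
It computes $b^2(|x_1|-|x_2|)+a(|w^\top\bar x|-|w^\top J\bar x|)$. Define
\[
\psi_\xi(w)=|\xi^\top w|-|\xi^\top Jw|,\qquad
g_\xi(w)=\sign(\xi^\top w)\,\xi-\sign(\xi^\top Jw)\,J\xi,\qquad
G=\sum_\xi c_\xi g_\xi .
\]
GD preserves this family of networks:

\begin{lem}\label{lem:reduce}
Let $\lambda=\eta/(4M)$ and $q_\xi=q(\gamma b^2+a\psi_\xi(w))$. Under Assumption~\ref{assm}, a step of GD maps $\theta(b,a,w)$ to $\theta(b^+,a^+,w^+)$, where
\begin{equation}\label{eq:reduced}
b^+=b+\lambda\gamma b\sum_\xi c_\xi q_\xi,\quad
a^+=a+\lambda\sum_\xi c_\xi q_\xi\psi_\xi(w),\quad
w^+=w+\lambda a\sum_\xi c_\xi q_\xi g_\xi(w).
\end{equation}
\end{lem}

\begin{proof}
Each of the eight examples of $\xi$ has frequency $c_\xi/(8M)$ and margin $\gamma b^2+a\psi_\xi(w)$. So it suffices to sum $y\nabla f$ over these eight examples.

The unit $(b,0,0)$ is active on $(\gamma,0,\pm\xi)$. Its pre-activation is zero on the four negative examples, whose inputs sum to zero. The summed gradient is therefore $(2\gamma b,0,0)$ for its incoming weights and $2\gamma b$ for its outgoing weight.

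For the unit $(0,0,w)$, the first two coordinates cancel in pairs, and the ReLU derivatives at $z$ and $-z$ differ by $\sign(z)$. The summed gradient is $(0,0,2ag_\xi(w))$ for its incoming weights and $2\psi_\xi(w)$ for its outgoing weight.

The other six units follow from the symmetries of the dataset: the sign changes of $x_1$, $x_2$ and $\bar x$, and the map $(x_1,x_2,\bar x,y)\mapsto(x_2,x_1,J\bar x,-y)$.
\end{proof}

The two classifiers correspond to the unit vectors
\[
\weak=\theta(1,0,0)/\sqrt8,\qquad \strong=\theta(0,1,u)/\sqrt8,
\]
whose margins are $\gamma/8$ and $1/8$. At either vector all examples have the same margin, and by eqs.~\ref{eq:mean} and~\ref{eq:reduced} the GD step is a positive multiple of the vector itself. Thus both, after rescaling, are KKT points of the max-margin problem
\[
\min_\theta\ \norm\theta^2\quad\text{s.t.}\quad y^{(i)}f(x^{(i)};\theta)\ge1\ \text{ for all } i .
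\]

Which of them does GD choose? Recall that a set $U\subseteq\mathbb N$ is \emph{recursively enumerable} if it is the set of inputs on which some program halts. Our main result says that the choice can encode any such set.

\begin{thm}\label{thm:main}
Let $U\subseteq\mathbb N$ be recursively enumerable and let $\gamma\in(0,1/2]$ be rational. There is a dataset of the form in eq.~\ref{eq:data} with the following property. Under Assumption~\ref{assm}, for every step size $\eta>0$ there are rational initializations $\theta^{(0)},\theta^{(1)},\dots$ such that GD started at $\theta^{(n)}$ has zero training error at every iteration, satisfies $\mathcal L(\theta(t))\to0$, and
\[
\lim_{t\to\infty}\frac{\theta(t)}{\norm{\theta(t)}}=
\begin{cases}\strong&\text{if }n\in U,\\ \weak&\text{if }n\notin U.\end{cases}
\]
If $\eta$ is rational, the map $n\mapsto\theta^{(n)}$ is computable.
\end{thm}

\paragraph{Proof sketch (details in the appendix).}
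We start with $b$ large, $a=1$ and $w$ tiny. Four units then fit the data with the weak features, and the other four are dormant. By eq.~\ref{eq:reduced}, the dormant weights move by about $s_tG(w)$, where $s_t$ is proportional to the loss. Measured in units of $s_t$, they obey
\begin{equation}\label{eq:sketch}
v_{t+1}=(1+\rho_t)v_t+G(v_t)+\text{error}.
\end{equation}
Here $\rho_t$, which is asymptotically of order $1/t$, is the relative decrease of the loss in one step.

The field $G$ is piecewise constant. By choosing the data we can prescribe it near any finite generic set of points, which we call anchors. We make $v\mapsto v+G(v)$ send anchors to anchors, so that $v_t$ is an anchor $P_t$ plus a small offset $\phi_t$. The anchor serves as the state of a finite control, and the offset serves as its memory. The memory is written by the decay of the loss, which adds $\rho_tP_t$ to the offset at each step. It is read at anchors that lie on the activation boundary of an example, since there the next anchor depends on the sign of a linear function of the offset. In units of $\rho_t$, the coordinates of the offset are counters that can be increased, decreased and tested.

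The error in eq.~\ref{eq:sketch} is smaller than $\rho_t$ only by a factor of order $\log t$, so left alone it would corrupt the counters. We therefore rewrite every counter repeatedly, in a way that erases its accumulated error. We also let the program measure $\log t$ and advance only when the error is small enough for its next step. If the program halts, the control sends $v_t$ into a cone around $u$. There the dormant units pick up the strong features and outgrow the others.

\paragraph{Earlier results on limit directions.}
For homogeneous networks that have reached a small enough loss, \citet{lyu} showed that every limit point of the direction of gradient flow is a KKT direction, and \citet{ji} showed that the direction converges. \citet{schechtman} treat the limit points of discrete subgradient methods on non-smooth networks, and \citet{cai} treat nearly homogeneous networks. \citet{do} prove that escaping trajectories of gradient flow converge in direction for every $C^1$ loss that is definable in an o-minimal structure. Theorem~\ref{thm:main} is consistent with this picture. It shows that for GD on ReLU networks the picture cannot be completed by a rule that identifies the limit.

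Earlier negative results exclude particular answers. The KKT point need not be a local optimum \citep{vss}. With the squared loss, the bias need not minimize a norm \citep{razin}, or any non-trivial function of the parameters \citep{vs}. These results leave room for other descriptions, including ones that depend on the initialization.

\paragraph{Analogies with analog computation.}
Piecewise affine maps and piecewise constant vector fields can simulate Turing machines \citep{moore,asarin}, and our use of counters follows \citet{minsky}. Among learning dynamics, the replicator dynamics of games are Turing complete \citep{andrade}. \citet{abbe} and \citet{welper} design networks whose training emulates a given terminating algorithm, and \citet{fearnley} determine the complexity of finding an approximate stationary point. Our setting differs in that the architecture is fixed and standard, and the computation must continue forever inside a run that converges and whose loss vanishes. The idea of looking for structure in oscillations with shrinking steps comes from \citet{bettin}, who found the Thue--Morse sequence in the signs of the scalar iteration $w\mapsto w-\sign(w)/t$.

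\section{Implications: Predictions, Rates and Variational Principles}

In this section $U$ is recursively enumerable but not decidable, the dataset is the one given by Theorem~\ref{thm:main}, and $\eta$ is any fixed rational step size. The proofs are in Appendix~\ref{app:cor}.

Let $x_*=(1,0,u')$. The weak classifier labels this test point $+1$, and the strong classifier labels it $-1$.

\begin{cor}\label{cor:alg}
Suppose we are given a rational initialization, and are promised that GD drives the loss to zero and converges in direction to $\weak$ or $\strong$. No algorithm can always find the limiting label of $x_*$, or approximate the limit direction to within distance $1/2$, or approximate the limiting margin to within a factor smaller than $\gamma^{-1/2}$.
\end{cor}

For linear predictors the margin gap is $O(1/\log t)$ \citep[Theorem 5]{soudry}, which is a reason to keep training after the training error is zero. For ReLU networks further training can also help, but we cannot tell how long to continue.

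\begin{cor}\label{cor:rate}
For every computable function $T:\mathbb N\to\mathbb N$ there is an $n$ such that GD from $\theta^{(n)}$ converges in direction to $\strong$, yet gives $x_*$ the weak classifier's label at all times $t\le T(n)$.
\end{cor}

Implicit biases are usually stated as optimization problems. Examples are a maximal margin, a minimal norm or Bregman divergence, the limit of a regularization path \citep{rosset}, and a lexicographic refinement of the margin \citep{nacson}. Call a map \emph{elementary} if its graph is described by a finite formula that uses real constants, arithmetic, $\exp$, inequalities, logical connectives and quantifiers over the reals. This class is closed under minimization, limits and composition. It contains each of the examples above whenever its objective is elementary and it specifies a unique point.

\begin{cor}\label{cor:formula}
No elementary map of the initialization equals $\lim_t\theta(t)/\norm{\theta(t)}$ at every initialization for which this limit exists and the loss tends to zero.
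\end{cor}

The constants in such a formula need not be computable, and they may depend on the dataset and the step size in any way.

\section{Extensions and Limitations}

\subsection{Wider networks}
A unit whose incoming and outgoing weights are all zero is never updated. Theorem~\ref{thm:main} therefore holds for every width of at least eight.

\subsection{Open sets of initializations}
The initializations in Theorem~\ref{thm:main} lie in a proper linear subspace, because the weights of different units are exact reflections of one another. Within this subspace, the proof needs only the open conditions in eq.~\ref{eq:init}. So the result holds on open sets once the reflections are built into the architecture by weight sharing. Consider the $2$-homogeneous ReLU model
\[
\tilde f(x;b,a,w)=\tfrac12b^2\big(|x_1|-|x_2|\big)+a\big(|w^\top\bar x|-|w^\top J\bar x|\big).
\]
GD on this model with step size $\eta/4$ is exactly eq.~\ref{eq:reduced} in the variables $(b/\sqrt2,a,w)$. Hence for each $n$ there is an open ball in its full parameter space from which GD learns the strong classifier if $n\in U$, and the weak classifier otherwise.

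\subsection{What remains open}
Our theorem is a worst-case statement in exact arithmetic. The data are specially constructed, and the initialization depends on the step size. The theorem does not exclude a characterization for almost every dataset, for a standard random initialization, or for a restricted class such as linearly separable data. The mechanism also needs both discrete steps and a non-smooth activation, so it says nothing about gradient flow or smooth networks.

\section{Summary}

For two-layer ReLU networks trained by gradient descent we have shown the following.
\begin{enumerate}
\item The limit direction can exist, satisfy the max-margin KKT conditions, and still be undecidable. This holds for every constant step size.
\item Neither a computable waiting time nor an elementary variational principle identifies the limit in general.
\item The persistent switching of ReLU units cannot always be neglected. Its amplitude tends to zero, but it can determine which features are learned.
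\end{enumerate}
A theory that identifies the classifier learned by such a network must therefore restrict the data, the initialization or the training time.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Two auxiliary lemmata}

We first define the device that GD will implement. Let
\[
\mathcal H=\{u\pm e_i,\ u'\pm e_i:\ 0\le i<m\}.
\]

\begin{defn}\label{def:run}
An \emph{automaton} has finitely many states, including a start state and a state $\mathrm{halt}$. Each state $p\ne\mathrm{halt}$ has a test vector $h_p\in\mathcal H$, a flag $\iota_p\in\{0,1\}$, a rational move $D_p\in V$, and successors $\nxt(p,\sigma)$ for $\sigma\in\{-1,0,1\}$.

A \emph{run} with parameters $(\varepsilon,C_0,Z)$ is a finite or infinite sequence of states $p_k$, vectors $\phi_k\in V$ and numbers $\varrho_k>0$. It begins in the start state, does not continue past $\mathrm{halt}$, and satisfies
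\begin{align}
p_{k+1}&=\nxt\big(p_k,\ \sign(h_{p_k}^\top\phi_k-\iota_{p_k}\varepsilon)\big),\nonumber\\
\phi_{k+1}&=\phi_k+\varrho_k\,(D_{p_k}+3\phi_k+\Delta_k),\label{eq:run}
\end{align}
where the errors $\Delta_k\in V$ are arbitrary subject to
\begin{equation}\label{eq:noise}
\max\Big\{\varrho_k,\ \norm{\Delta_k},\ \Big|\frac{\varrho_k}{\varrho_{k+1}}-1\Big|\Big\}\le\nu_k:=\frac{C_0}{Z+S_k},
\qquad S_k=\sum_{j<k}\varrho_j .
\end{equation}
\end{defn}

Put $\kappa=1/100$, and encode an input $n$ by the vector
\[
\chi^{(n)}=n\,e_2+(n+1)\,e_3-\tfrac12\sum_{i=2}^{m-1}e_i .
\]
The first lemma, proved in Appendix~\ref{app:automaton}, says that an automaton can compute reliably despite the errors.

\begin{lem}\label{lem:automaton}
For every recursively enumerable $U$ there is an automaton, with $m\ge4$, that has the following property. For all $\varepsilon\in(0,1/20]$ and $C_0>0$ there is a $C_1$ such that every run with
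\[
Z\ge C_1(n+1)^2\qquad\text{and}\qquad\norm{\phi_0/\varrho_0-\chi^{(n)}}\le\kappa
\]
satisfies:
\begin{enumerate}
\item[(i)] $\norm{\phi_k}\le2\varepsilon$ for all $k$;
\item[(ii)] if the run reaches $\mathrm{halt}$, then $n\in U$;
\item[(iii)] if the run is infinite and $S_k\to\infty$, then $n\notin U$.
\end{enumerate}
\end{lem}

The second lemma, proved in Appendix~\ref{app:data}, turns an automaton into a dataset.

\begin{lem}\label{lem:data}
For every automaton with $m\ge2$ there are a number $\varepsilon\in(0,1/20]$, a weighted list $(\xi,c_\xi)$ satisfying eq.~\ref{eq:mean}, and \emph{anchors} $T_p,A_{p,\sigma},B_{p,\sigma}\in V$, for $p\ne\mathrm{halt}$ and $\sigma\in\{-1,0,1\}$, such that the following hold with $T_{\mathrm{halt}}=u+u'$.
\begin{enumerate}
\item[(a)] The list contains each $u\pm e_i$ with weight $1$, and $3\varepsilon\norm\xi<1$ for every $\xi$ in it.
\item[(b)] $T_p+A_{p,\sigma}+B_{p,\sigma}=D_p$.
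\item[(c)] Whenever $\norm\phi\le3\varepsilon$,
\begin{align*}
G(T_p+\phi)&=A_{p,\sigma}-T_p&&\text{for }\sigma=\sign(h_p^\top\phi-\iota_p\varepsilon),\\
G(A_{p,\sigma}+\phi)&=B_{p,\sigma}-A_{p,\sigma}&&\text{for every }\sigma,\\
G(B_{p,\sigma}+\phi)&=T_{\nxt(p,\sigma)}-B_{p,\sigma}&&\text{for every }\sigma .
\end{align*}
\end{enumerate}
\end{lem}

Apply Lemma~\ref{lem:data} to the automaton of Lemma~\ref{lem:automaton}. This fixes $\varepsilon$ and the dataset, independently of $\eta$, $\ell$ and $n$. Note that $M\ge2$. Define
\[
\Lambda=\max_\xi\norm\xi,\qquad R=M^2\Lambda^2+2,
\]
and let $K$ be an even integer with $KM\ge8\Lambda R$. For $0\le j\le K$ let
\[
Q_j=(1+jM)\,u+\begin{cases}u'&\text{if $j$ is even},\\(1-M)\,u'&\text{if $j$ is odd}.\end{cases}
\]
Thus $Q_0=T_{\mathrm{halt}}$. Let $R_0$ exceed by one the largest norm of an anchor or of a point $Q_j$.

In the rest of this appendix, constants in $O(\cdot)$ depend only on these objects and on $\gamma$ and $\eta$. They do not depend on $t$, $n$ or the initialization.

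\subsection{The dynamics of the dormant units}

Let $(b_t,a_t,w_t)$ follow eq.~\ref{eq:reduced}, and define
\[
z_t=\gamma b_t^2,\qquad q_t=q(z_t),\qquad
\rho_t=\tfrac12\eta\gamma z_tq_t,\qquad s_t=\lambda a_tq_t,\qquad
v_t=\frac{w_t}{(1+\rho_t)s_t}.
\]
The sequence $z_t$ is increasing. For both losses, $\log q$ is $1$-Lipschitz, $q(z)\le e^{-z}$, and $(\log q)'=-1+O(q)$. For $z_0\ge1$ we therefore have
\begin{equation}\label{eq:sizes}
q_t=O(\rho_t/z_t),\qquad \rho_t^2=O(q_t),\qquad \rho_t=O(1/z_t).
\end{equation}

\begin{lem}\label{lem:step}
Suppose that $|a_0-1|\le1/4$, that $z_0$ exceeds a sufficiently large constant, and that $\norm{v_j}\le R_0$ for all $j\le t$. Then $|a_{t+1}-1|\le1/2$, and
\begin{align}
z_{t+1}-z_t&=\rho_t(1+O(q_t)),\qquad \rho_{t+1}=\rho_t(1+O(\rho_t)),\label{eq:z}\\
v_{t+1}&=(1+\rho_t)v_t+G(v_t)+O(q_t).\label{eq:v}
\end{align}
\end{lem}

\begin{proof}
By induction we may assume $|a_j-1|\le1/2$ for $j\le t$. Then $w_t=O(q_t)$, so $q_\xi=q_t(1+O(q_t))$ for every $\xi$. Each $g_\xi$ is bounded and unchanged by positive scaling of its argument. Since $\lambda M=\eta/4$, eq.~\ref{eq:reduced} gives
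\begin{gather*}
b_{t+1}=b_t\big(1+\tfrac14\eta\gamma q_t+O(q_t^2)\big),\qquad a_{t+1}=a_t+O(q_t^2),\\
w_{t+1}=s_t\big((1+\rho_t)v_t+G(v_t)+O(q_t)\big).
\end{gather*}
Squaring the first equation gives the formula for $z_{t+1}-z_t$.

In particular, for $j\le t$ we have $z_{j+1}-z_j\le1$ and $q_j=O(z_{j+1}-z_j)$. Hence
\[
|a_{t+1}-a_0|=O\Big(\sum_{j\le t}e^{-z_j}(z_{j+1}-z_j)\Big)=O(e^{-z_0}),
\]
which is at most $1/4$ for large $z_0$.

Next, $\log(q_t/q_{t+1})=\rho_t(1+O(q_t))$. Together with $z_{t+1}/z_t=1+O(\rho_t)$, this gives the formula for $\rho_{t+1}$. By eq.~\ref{eq:sizes} it also gives $q_t/q_{t+1}=1+\rho_{t+1}+O(q_t)$. Therefore $(1+\rho_{t+1})s_{t+1}=s_t(1+O(q_t))$. Dividing the equation for $w_{t+1}$ by this quantity proves eq.~\ref{eq:v}.
\end{proof}

We use eq.~\ref{eq:v} in the following form. If $v_t=P+\phi$ and $G(v_t)=P'-P$, then
\begin{equation}\label{eq:offset}
v_{t+1}=P'+\phi',\qquad \phi'=\phi+\rho_t(P+\phi)+O(q_t).
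\end{equation}

\subsection{Gradient descent runs the automaton}\label{app:run}

Let $p_0$ be the start state. We consider any initialization with
\begin{equation}\label{eq:init}
z_0>C_2(n+1)^2,\qquad |a_0-1|<\tfrac14,\qquad
\Big\lVert\frac{v_0-T_{p_0}}{\rho_0}-\chi^{(n)}\Big\rVert<\kappa,
\end{equation}
where $C_2$ is a sufficiently large constant. For a fixed large integer $C_3$, one such initialization is
\begin{equation}\label{eq:curve}
b_0=C_3(n+1),\qquad a_0=1,\qquad w_0=(1+\rho_0)s_0\big(T_{p_0}+\rho_0\chi^{(n)}\big).
\end{equation}
We obtain $\theta^{(n)}$ by replacing this $w_0$ with a rational vector at distance less than $\kappa\rho_0s_0$ from it. The anchors constructed in Appendix~\ref{app:data} are rational, so for rational $\eta$ this can be done computably.

We claim that, until the automaton halts,
\[
v_{3k}=T_{p_k}+\phi_k
\]
for a run with $\varrho_k=\rho_{3k}$, $Z=z_0$ and a constant $C_0$.

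Suppose this holds up to some $k$ with $p=p_k\ne\mathrm{halt}$, and put $t=3k$. Lemma~\ref{lem:automaton}(i) gives $\norm{\phi_k}\le2\varepsilon$. By eq.~\ref{eq:offset}, each step changes the offset by $O(\rho_t)$, so for large $z_0$ its norm stays below $3\varepsilon$ during the next three steps. By Lemma~\ref{lem:data}(c), these steps visit
\[
T_p\ \to\ A_{p,\sigma}\ \to\ B_{p,\sigma}\ \to\ T_{\nxt(p,\sigma)},
\qquad\sigma=\sign(h_p^\top\phi_k-\iota_p\varepsilon),
\]
and $\norm v\le R_0$ throughout. Sum eq.~\ref{eq:offset} over the three steps, and use Lemma~\ref{lem:data}(b) and eqs.~\ref{eq:sizes} and~\ref{eq:z}. The result is
\[
\phi_{k+1}=\phi_k+\rho_t\big(D_p+3\phi_k+O(1/z_t)\big),
\]
which is eq.~\ref{eq:run}. The same equations show that all three quantities on the left of eq.~\ref{eq:noise} are $O(1/z_t)$. By eq.~\ref{eq:z}, for large $z_0$,
\begin{equation}\label{eq:clock}
S_k\le z_{3k}-z_0\le4S_k .
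\end{equation}
So eq.~\ref{eq:noise} holds with a constant $C_0$ that does not depend on $z_0$. We take $C_2$ to be at least the corresponding $C_1$ of Lemma~\ref{lem:automaton}. This proves the claim.

Suppose the run never halts. On any bounded range of $z_t\ge z_0$ the increments in eq.~\ref{eq:z} are bounded below, so $z_t\to\infty$. By eq.~\ref{eq:clock}, $S_k\to\infty$, and Lemma~\ref{lem:automaton}(iii) gives $n\notin U$. In this case $b_t\to\infty$, $a_t$ is bounded and $w_t\to0$, so the direction converges to $\weak$. All margins equal $z_t+O(q_t)$. They are therefore positive at all times, and the loss tends to zero.

If the run halts, then $n\in U$ by Lemma~\ref{lem:automaton}(ii), and the margins have been positive so far for the same reason. It remains to follow GD after this moment.

\subsection{Convergence after halting}

When the run halts, $v=Q_0+\phi$ with $\norm\phi\le2\varepsilon$. If $\norm\phi\le3\varepsilon$, then Lemma~\ref{lem:data}(a) and $M\ge2$ show that $\xi^\top(Q_j+\phi)>0$ and that $\xi^\top J(Q_j+\phi)$ has sign $(-1)^j$, for every $\xi$. By eq.~\ref{eq:mean},
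\[
G(Q_j+\phi)=Mu-(-1)^jMu'=Q_{j+1}-Q_j\qquad(j<K).
\]
By eq.~\ref{eq:offset}, the next $K$ steps change the offset by $O(1/z_0)$ in total. For large $z_0$ they therefore lead to $v=Q_K+\phi$ with $\norm\phi\le3\varepsilon$.

From now on the dormant units grow, so we change notation. Drop the time index, write $w=\alpha u+r$ with $r\perp u$, and set
\[
z=\gamma b^2+a\alpha,\qquad s=\lambda a\,q(z),\qquad \omega=z\,q(z),\qquad\mu=\lambda\sum_\xi c_\xi q_\xi .
\]
We show that the following inequalities hold at all later times:
\begin{equation}\label{eq:inv}
\norm r\le Rs,\qquad \alpha\ge4\Lambda Rs,\qquad a\ge\tfrac12,\qquad|a-\alpha|\le2,\qquad z\ge z_0 .
\end{equation}
On arrival at $Q_K$, the ratio of the new $s$ to the old scale $(1+\rho_t)s_t$ is $1+O(1/z_0)$. Since $KM\ge8\Lambda R$ and the part of $Q_K$ orthogonal to $u$ is $u'$, eq.~\ref{eq:inv} holds at that time.

Assume eq.~\ref{eq:inv}. By taking $z_0$ large we can make $\omega$ as small as we like, uniformly over $z\ge z_0$. We have $a^2+\alpha^2\le2a\alpha+4\le2z+4$, so $s$ and $as$ are $O(\omega)$. For every $\xi$ we have $\xi^\top w>0$ and $\xi^\top Jw=\xi^\top Jr$. Hence
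\[
|\psi_\xi(w)-\alpha|\le2\Lambda Rs\le\alpha/2,\qquad q_\xi=q(z)(1+O(\omega)),\qquad\mu=O(q(z)).
\]
Using eq.~\ref{eq:mean}, the updates in eq.~\ref{eq:reduced} become
\begin{equation}\label{eq:escape}
b^+=(1+\gamma\mu)b,\qquad\alpha^+=\alpha+\mu a,\qquad a^+=a+\mu(\alpha+O(s)),\qquad r^+=r-s\Gamma+O(s\omega),
\end{equation}
where $\Gamma=\sum_\xi c_\xi\sign(\xi^\top Jr)J\xi$.

Since every $\psi_\xi(w)$ is positive, $a$ increases, and so do $\alpha$, $b$ and $z$. Also $z^+-z=O(\omega)$ and $a^+/a=1+O(\omega)$, so $s^+/s=1+O(\omega)$. The second inequality of eq.~\ref{eq:inv} persists because $\alpha^+=\alpha+s(M+O(\omega))$. The fourth persists because $a^+-\alpha^+=(1-\mu)(a-\alpha)+O(\mu s)$.

For the first inequality, note that $\norm\Gamma\le M\Lambda$. Write $r'=u'^\top r$ and $r_i=e_i^\top r$. By Lemma~\ref{lem:data}(a),
\[
\Gamma^\top r=\sum_\xi c_\xi|\xi^\top Jr|\ \ge\ \sum_i\big(|r'+r_i|+|r'-r_i|\big)\ \ge\ \norm r .
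\]
Therefore
\[
\norm{r/s-\Gamma}^2\le\norm{r/s}^2-2\norm{r/s}+R-2\le(R-\tfrac12)^2 .
\]
The last step holds because the middle expression is convex in $\norm{r/s}\in[0,R]$ and satisfies the bound at both endpoints. Thus $\norm{r^+}/s^+\le R-\frac12+O(\omega)\le R$. This proves eq.~\ref{eq:inv} for all later times.

If $z$ stayed bounded, then $\mu$ would be bounded below and $b$ would diverge, a contradiction. So $z\to\infty$. All margins equal $z+O(\omega)$, so they remain positive and the loss tends to zero. Moreover $s$, $r$ and $\mu$ tend to zero. The sum of the $\mu$ over time diverges, since otherwise eq.~\ref{eq:escape} would keep $a$, $\alpha$ and $b$ bounded. Finally, eq.~\ref{eq:escape} gives
\[
\frac{a^++\alpha^+}{b^+}=\frac{a+\alpha}{b}\,\big(1+(1-\gamma+o(1))\,\mu\big).
\]
Hence $(a+\alpha)/b\to\infty$. Together with $|a-\alpha|\le2$ and $r\to0$, this shows that the direction of $\theta(b,a,w)$ converges to $\strong$. Theorem~\ref{thm:main} follows. \hfill$\blacksquare$

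\section{Proof of Lemma \ref{lem:automaton}}\label{app:automaton}

\subsection{The program}

We use the following classical fact \citep{minsky}. For every recursively enumerable $U$ there is a finite program, acting on finitely many non-negative integer counters by increments, decrements and zero tests, with this property: started with $n$ in its first counter and zero in the others, it halts if and only if $n\in U$.

We slow this program down with an external signal, called a \emph{tick}. Add a counter $L$, initially $n+1$, and repeat the following:
\begin{quote}
Wait for $L^2$ ticks, add one to $L$, and execute one instruction of the original program.
\end{quote}
The waiting is done by two nested loops over auxiliary counters, which start at zero and never exceed $L$. Ticks that arrive while the program is not waiting for one are ignored. The slowed program has three properties.
\begin{itemize}
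\item Every counter is at most $L$.
\item At every moment, at least $\sum_{j=n+1}^{L-1}j^2$ ticks have occurred.
\item It halts only if $n\in U$. If $n\in U$ and ticks keep arriving, it halts.
\end{itemize}

\subsection{The automaton}

Let $\chi_k=\phi_k/\varrho_k$. Omitting $k$, write $\chi_u,\chi_{u'},\chi_0,\dots,\chi_{m-1}$ for its coordinates. Coordinate $0$ is scratch space and coordinate $1$ is a timer. Each coordinate $i\ge2$ stores a counter of the slowed program, with the value $j$ represented by $\chi_i\approx j-\frac12$. The input counter is $i=2$ and the counter $L$ is $i=3$, which matches $\chi^{(n)}$.

The control stores a direction, up or down, which is initially up. Every step of the automaton includes the move $+e_1$ or $-e_1$ according to this direction, and we do not mention this move again. Apart from it, a step is either a test with no move, or a move whose test result is ignored. Tests have flag $0$ unless stated otherwise. We use two subroutines.

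\begin{itemize}
\item $\textsc{Clear}(h,E)$, where $h^\top E=1$. While $h^\top\chi>0$, move by $-\kappa E$. Then, while $h^\top\chi<0$, move by $\kappa E$.
\item $\textsc{Transfer}(i,j)$. Run $\textsc{Clear}(u+e_j,e_j)$ and move by $-\frac12e_j$. Then, while $(u+e_i)^\top\chi>0$, move by $e_j-e_i$.
\end{itemize}

The automaton repeats the following \emph{cycle}.
\begin{enumerate}
\item Run $\textsc{Clear}(u+e_0,\frac12(u+e_0))$, then $\textsc{Clear}(u-e_0,\frac12(u-e_0))$, then $\textsc{Clear}(u'+e_0,u')$.
\item For each $i\ge2$, run $\textsc{Transfer}(i,0)$ and then $\textsc{Transfer}(0,i)$.
\item If the direction is up, test $(u+e_1)^\top\phi>\varepsilon$ using flag $1$. If this holds, reverse the direction and issue a tick. If instead the direction is down, test $(u+e_1)^\top\phi<0$, and reverse the direction if this holds.
\item Test $u+e_i$ for each $i\ge2$ to learn which counters are zero. Perform one step of the slowed program, using a move $\pm e_i$ for an increment or decrement. Go to $\mathrm{halt}$ if the program halts.
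\end{enumerate}
This requires finitely many states, and it does not depend on $n$, $\varepsilon$, $C_0$ or $Z$.

\subsection{Correctness}

Let $\delta>0$ be a small number, chosen below in terms of the automaton and $\varepsilon$. We prove by induction over cycles that the counters are correct and that the clock $S_k$ has advanced by at least $\varepsilon/3$ for each tick issued. In this subsection, constants in $O(\cdot)$ depend only on the automaton.

\paragraph{The error level.}
We claim that, for large enough $C_1$, the induction hypothesis gives
\begin{equation}\label{eq:budget}
L^2\nu_k\le\delta
\end{equation}
throughout a cycle, where $L$ is taken at the start of the cycle. Let $L_0=\max\{2,\,36C_0/(\varepsilon\delta)\}$. If $L\ge L_0(n+1)$, then at least $L^3/12$ ticks have occurred, so $S_k\ge\varepsilon L^3/36$ and $L^2\nu_k\le36C_0/(\varepsilon L)\le\delta$. Otherwise $L^2\nu_k\le C_0L_0^2/C_1$, and we take $C_1\ge C_0L_0^2/\delta$.

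By eq.~\ref{eq:run},
\[
\chi_{k+1}=\frac{\varrho_k}{\varrho_{k+1}}\big(\chi_k+D_{p_k}+3\varrho_k\chi_k+\Delta_k\big).
\]
So in one step, a coordinate of $\chi$ of size at most $L+2$ changes by its programmed move plus a \emph{drift} of $O(L\nu_k)$. Over $O(L)$ steps, the absolute drifts sum to $O(\delta)$ by eq.~\ref{eq:budget}.

We show next that, as long as the total drift in each non-timer coordinate is at most $\kappa/2$ per cycle, the cycle takes $O(L)$ steps and these coordinates stay below $L+2$ in size. For small $\delta$ the drift then cannot reach $\kappa/2$, so there is no first step at which this condition fails.

\paragraph{The counters.}
Suppose that at the start of the cycle $\chi_u,\chi_{u'},\chi_0$ are at most $1$ in size. Suppose also that each counter coordinate stays within $10\kappa$ of its nominal value until it is next cleared. Both statements hold for the first cycle.

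At the last test of a call to $\textsc{Clear}$ we have $h^\top\chi\ge0$. At the preceding test we had $h^\top\chi\le0$, and at most one move lies between the two. So $\textsc{Clear}$ ends with $|h^\top\chi|\le3\kappa$. It takes $O(1+|h^\top\chi|)$ steps, where $\chi$ is taken at its start.

The first two calls in stage 1 use orthogonal directions. They leave $|\chi_u|,|\chi_0|\le5\kappa$, and the third call leaves $|\chi_{u'}|\le10\kappa$. For the rest of the cycle there are no moves along $u$ or $u'$. In particular $|\chi_u|\le6\kappa$.

Consider $\textsc{Transfer}(i,j)$ when coordinate $i$ holds the value $l$. The test of $u+e_i$ reads a half-integer with an error of at most $16\kappa<1/2$, so the loop runs exactly $l$ times. The call to $\textsc{Clear}$ leaves $|\chi_j|\le9\kappa$, whatever the error in $\chi_j$ was before. Hence coordinate $j$ now holds $l$, and its error stays below $10\kappa$ until it is cleared again, in this cycle or the next.

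Stage 2 therefore restores every counter with a fresh error bound, and leaves $\chi_0$ near $-1/2$. The zero tests in stage 4 are correct for the same reason. The cycle takes $O(L)$ steps, all non-timer coordinates stay below $L+2$ in size, and the two suppositions hold for the next cycle.

\paragraph{The timer.}
Let $\tau=e_1^\top\phi$. While $|\tau|\le2\varepsilon$, eq.~\ref{eq:run} shows that each step moves $\tau$ in the stored direction by an amount between $\varrho_k/2$ and $3\varrho_k/2$. Here we used $\varepsilon\le1/20$ and $\nu_k\le\delta$.

By eq.~\ref{eq:budget}, the change of $\tau$ over two cycles is $O(\delta)$. The non-timer part of $\phi$ has norm $O(L\varrho_k)=O(\delta)$. Choose $\delta$ so that both, and the initial value of $|\tau|$, are at most $\varepsilon/8$. Then stage 3 keeps $\tau$ in $[-\varepsilon/4,\,5\varepsilon/4]$. This proves (i).

Before each tick, $\tau$ climbs from below $\varepsilon/4$ to above $3\varepsilon/4$, and these climbs occupy disjoint stretches of the run. Each adds at least $\varepsilon/3$ to $S_k$, which completes the induction.

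The automaton thus executes the slowed program without mistakes, which gives (ii). If the run is infinite and $S_k\to\infty$, the lower bound on the speed of the timer shows that there are infinitely many ticks. The slowed program would then halt if $n$ were in $U$. This gives (iii). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:data}}\label{app:data}

Begin the list with the vectors $u\pm e_i$, each of weight $1$. Their $W$-components sum to zero, and their contribution to $G$ is
\[
G_0(w)=\sum_{h\in\mathcal H}\epsilon_h\sign(h^\top w)\,h,
\]
where $\epsilon_h=1$ for $h=u\pm e_i$ and $\epsilon_h=-1$ for $h=u'\pm e_i$. These terms will perform the tests. The rest of the list will contribute a prescribed constant near each anchor.

\paragraph{Provisional anchors.}
For each $p\ne\mathrm{halt}$ take $T_p\in h_p^\perp$ and $A_p\in V$, and define
\begin{equation}\label{eq:anchors}
A_{p,\sigma}=A_p+\sigma\epsilon_{h_p}h_p,\qquad B_{p,\sigma}=D_p-T_p-A_{p,\sigma}.
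\end{equation}
Let $\mathcal A$ be the family of all $T_p$, $A_{p,\sigma}$ and $B_{p,\sigma}$. For $P\in V$, let $P_W$ be its projection on $W$. We require:
\begin{enumerate}
\item[(G1)] No anchor is orthogonal to a vector of $\mathcal H$, except that $T_p\perp h_p$.
\item[(G2)] The $2|\mathcal A|$ vectors $P_W$ and $JP_W$, for $P\in\mathcal A$, are pairwise linearly independent.
\end{enumerate}

Each individual requirement fails only on a proper algebraic subset of the space of choices. For (G1) this holds because $A_p$ is free and the vectors of $\mathcal H$ are pairwise non-parallel.

For (G2), note that $(T_p)_W$ is free, since $h_p$ has a component along $u$ or $u'$. So the projections of two different anchors either can be chosen independently, or have the form $\zeta$ and $\zeta+\zeta_0$, where $\zeta$ is free and $\zeta_0$ is a fixed non-zero multiple of $(h_p)_W$. The polynomial $\zeta\wedge(\zeta+\zeta_0)$ is not identically zero. Neither is $\zeta\wedge J(\zeta+\zeta_0)$, even for $\zeta_0=0$, because $J$ is not a scalar on $W$. The remaining pairs are images of these under $J$.

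We can therefore choose rational anchors that satisfy (G1) and (G2).

\paragraph{Interpolation.}
Call $\zeta\in W$ \emph{admissible} if, for every $P\in\mathcal A$, both $|\zeta^\top P|$ and $|\zeta^\top JP|$ exceed $|u^\top P|+|u'^\top P|$. For such $\zeta$, the function $g_{u+\zeta}$ is constant near each anchor $P$, with value
\[
g_{u+\zeta}(P)=\sign(\zeta^\top P)\,(u+\zeta)-\sign(\zeta^\top JP)\,(u'+J\zeta).
\]
Define
\[
\Phi(\zeta)=\Big(\big(g_{u+\zeta}(P)\big)_{P\in\mathcal A},\ \zeta\Big)\in V^{\mathcal A}\times W .
\]
If $\zeta$ is admissible, so are $-\zeta$ and $\pm J\zeta$, and direct substitution gives
\begin{equation}\label{eq:quad}
\Phi(\zeta)+\Phi(-\zeta)+\Phi(J\zeta)+\Phi(-J\zeta)=0 .
\end{equation}

We claim that the vectors $\Phi(\zeta)$, for rational admissible $\zeta$, span $V^{\mathcal A}\times W$. Suppose that $((\beta_P)_P,\beta)$ is orthogonal to all of them, so that
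\[
\beta^\top\zeta+\sum_{P\in\mathcal A}\Big(\sign(\zeta^\top P)\,\beta_P^\top(u+\zeta)-\sign(\zeta^\top JP)\,\beta_P^\top(u'+J\zeta)\Big)=0 .
\]
By (G2), the hyperplanes $\zeta^\top P=0$ and $\zeta^\top JP=0$ in $W$ are all distinct. They cut $W$ into open cones, and on each cone the left side is an affine function of $\zeta$. Each cone contains a non-empty open set of admissible vectors, so each of these affine functions is identically zero.

Every one of the hyperplanes separates two cones that agree in all the other signs. Subtracting the affine functions of these two cones shows that $\beta_P^\top(u+\zeta)$ and $\beta_P^\top(u'+J\zeta)$ vanish for all $\zeta\in W$. Hence every $\beta_P$ is zero, and then $\beta=0$. This proves the claim.

Choose a finite set $\mathcal Z$ of rational admissible vectors, closed under negation and $J$, whose images under $\Phi$ span. By eq.~\ref{eq:quad}, these images sum to zero, so we may add a common constant to the coefficients of any linear combination of them. Thus every rational vector in $V^{\mathcal A}\times W$ is a combination of the $\Phi(\zeta)$, $\zeta\in\mathcal Z$, with \emph{positive} rational coefficients. Append the vectors $u+\zeta$, $\zeta\in\mathcal Z$, to the list, with weights still to be chosen.

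\paragraph{Thresholds and weights.}
Choose a rational $\varepsilon\in(0,1/20]$ so small that (a) holds and that, within distance $4\varepsilon$ of each provisional anchor, all signs in the definition of $G$ are constant, except for $\sign(h_p^\top w)$ near $T_p$. This is possible by (G1) and admissibility, and it does not involve the weights.

Now replace $T_p$ by $T_p-\frac12\iota_p\varepsilon h_p$, and redefine $B_{p,\sigma}$ by eq.~\ref{eq:anchors}. Each anchor moves by less than $\varepsilon$, and (b) holds. Since $\norm{h_p}^2=2$, we have $h_p^\top(T_p+\phi)=h_p^\top\phi-\iota_p\varepsilon$. So on the ball of radius $3\varepsilon$ around each new anchor, $G_0$ is a rational constant, except that around $T_p$ it has the additional term $\sigma\epsilon_{h_p}h_p$, with $\sigma$ as in (c).

By eq.~\ref{eq:anchors}, the values required in (c) have exactly the same form. Their difference from $G_0$ is therefore a rational constant $F_P$ on the ball around each anchor $P$. Choose positive rational weights with
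\[
\sum_{\zeta\in\mathcal Z}c_{u+\zeta}\,\Phi(\zeta)=\big((F_P)_{P\in\mathcal A},\ 0\big).
\]
The first components give (c), and the last component gives eq.~\ref{eq:mean}. \hfill$\blacksquare$

\section{Proofs of the Corollaries}\label{app:cor}

\paragraph{Corollary \ref{cor:alg}.}
The vectors $\weak$ and $\strong$ give opposite labels to $x_*$, are at distance $\sqrt2$, and have margins in the ratio $\gamma$. An algorithm for any of the three tasks, applied to $\theta^{(n)}$, would decide whether $n\in U$. \hfill$\blacksquare$

\paragraph{Corollary \ref{cor:rate}.}
By Appendix~\ref{app:run}, until the automaton halts we have $f(x_*;\theta(t))=b_t^2+O(q_t)>0$. Each instruction of the original counter program takes at least one iteration of GD. If the corollary failed for some computable $T$, this program would therefore halt within $T(n)$ instructions for every $n\in U$. Running it for that long would decide $U$. \hfill$\blacksquare$

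\paragraph{Corollary \ref{cor:formula}.}
Eq.~\ref{eq:curve} makes sense for all real $n\ge0$ and defines an elementary curve of initializations. At integer $n$ it satisfies eq.~\ref{eq:init}, so the conclusion of Theorem~\ref{thm:main} holds there. If an elementary map as in the statement existed, the set of real $n\ge0$ at which it takes the value $\strong$ along this curve would be definable in the real exponential field. By the theorem of \citet{wilkie}, every such subset of $\R$ is a finite union of points and intervals. Its integer points form the set $U$, which would then be finite or co-finite, and hence decidable. \hfill$\blacksquare$

\end{document}
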